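# Weisfeiler and Lehman Go Slowly: Tight Depth Bounds for Path Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Path complex networks reach the power of the Path Weisfeiler-Lehman (PWL) test once they have enough layers. We determine how many are enough, up to the base of the exponential. Consider featureless graphs with at most $n$ vertices, lifted to their simple paths with at most $p$ edges. There are absolute constants $\varepsilon,K>0$ such that, for all $3\le p\le\varepsilon n$, the worst-case number of rounds that PWL needs to distinguish two graphs lies between $(\varepsilon n)^p$ and $9n^p$. For maximum degree $b\ge K$ and $n\ge Kp(b+p)$, it lies between $n(\varepsilon b)^{p-1}$ and $9nb^{p-1}$. In particular, PWL can need $2^{\Omega(n\log n)}$ rounds, whereas the simplicial, ring-based and $k$-dimensional tests always stabilize within $2^{O(n)}$. This happens on graphs that can be told apart by counting their rings of size at most $6p$.

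## 1 Introduction

Topological graph neural networks lift a graph to a complex and pass messages between its cells. The usual cells are cliques (Bodnar et al. 2021a) or induced cycles, also called rings (Bodnar et al. 2021b). Truong and Chin (2023) proposed simple paths instead, building on the path complexes of Grigor'yan et al. (2012). They introduced the PWL test and its neural counterpart, Path Complex Networks (PCNs), and stated that PCNs match PWL given injective aggregators and sufficiently many layers. They also observed that PWL appears to stabilize more slowly than the ring-based test.

Counting color classes shows that $O(n^p)$ rounds suffice in dimension $p$. One might hope for much less, since a path can shrink to one vertex, travel and grow again in $O(n+p)$ steps. We show that the counting bound is essentially the truth.

To compare two distant parts of a graph, a path has to keep a vertex in each. While it does so, its interior can change only across triangles. We arrange the triangles so that changing the interior runs a counter machine with about $p$ counters. When $p$ is proportional to $n$, two further difficulties arise. The counters must share vertices although the path stays simple, and a graph this small has many shortcuts. We resolve the first with a program that never stores one value more than five times. We resolve the second by forcing the path through two vertices that it cannot use twice.

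**Main Contributions** We prove that the worst-case depth of PWL is $(\Theta(n))^p$ for $3\le p\le\varepsilon n$ (Theorem 14). For sufficiently large degree $b$ and $n\ge Kp(b+p)$, it is $n(\Theta(b))^{p-1}$ (Theorem 15). For $p\ge7$, we construct pairs on $O(p)$ vertices that need $p^{\Omega(p)}$ rounds in dimension $p$ and none in dimension $6p$ (Theorem 16). The closest earlier result is the tight bound $\Theta_k(n^{k-1})$ for the folklore $k$-WL test with fixed $k$ (Curticapean et al. 2026). Our bounds have a larger exponent and are uniform in the dimension, and they reach a factorial depth that $k$-WL cannot attain for any $k$ (Proposition 17).

## 2 Preliminaries

Graphs are finite, simple, undirected and featureless. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless subscripted.

### 2.1 Path Complex

**Definition 1** (Truong and Chin 2023). An **elementary $j$-path** is a sequence of $j+1$ distinct vertices in which consecutive vertices are adjacent. It is identified with its reverse, and its dimension is $j$. The path complex of dimension $p$ consists of the elementary $j$-paths with $0\le j\le p$. A path $\sigma$ is a **boundary** of $\tau$, and $\tau$ a **co-boundary** of $\sigma$, if $\sigma$ arises from $\tau$ by deleting one vertex. We then call the two paths **incident**.

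Thus an inner vertex can be deleted exactly when its two neighbors on the path are adjacent. We write $\mathcal B(\sigma)$ and $\mathcal C(\sigma)$ for the sets of boundaries and co-boundaries.

### 2.2 Weisfeiler-Lehman Tests

PWL($p$) starts from a constant coloring $c^0$ of the path complex of dimension $p$. The color $c^{t+1}_\sigma$ injectively encodes $c^t_\sigma$ and the multisets

$$\{\!\{c^t_\tau:\tau\in\mathcal B(\sigma)\}\!\},\qquad \{\!\{(c^t_\tau,c^t_\delta):\delta\in\mathcal C(\sigma),\ \tau\in\mathcal B(\delta)\setminus\{\sigma\}\}\!\}.$$

The generalized rule also encodes the co-boundary colors and the analogous pairs with $\mathcal B$ and $\mathcal C$ exchanged. All our results hold for both rules. SWL and CWL($k$-IC) are the corresponding tests on cliques and on vertices, edges and rings of size at most $k$.

**Definition 2.** If PWL($p$) distinguishes $G$ and $H$, the **depth** of the pair is the least $t$ for which their $c^t$-histograms differ. Let $D(n,p)$ be the largest depth of such a pair with at most $n$ vertices each. Let $D(n,p,b)$ be the largest depth when, in addition, all degrees are at most $b$.

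We use an auxiliary coloring $\chi^t$. The color $\chi^0_\sigma$ is the dimension of $\sigma$, and $\chi^{t+1}_\sigma$ encodes $\chi^t_\sigma$ and the multiset of $\chi^t$-colors of incident paths. A partition of the paths is **equitable** if paths in the same class have the same dimension and equally many incident paths in each class.

**Lemma 3.**

- (a) $\chi^{2t}$ determines $c^t$.
- (b) $c^p$ determines the dimension, and the stable PWL coloring is equitable.
- (c) $D(n,p,b)\le 9nb^{p-1}$ for $b\ge2$.

## 3 Depth of the Path Weisfeiler-Lehman Test

### 3.1 Procedure

We first build graphs in which rerouting a path takes very long. We then make PWL carry out that rerouting. All proofs are in Appendix A.

**Definition 4** (Maze). Let $k\ge3$. A **$k$-maze** is a graph $M$ with a height map $h:V(M)\to\mathbb Z_4$, disjoint vertex sets $S$ (the floor) and $T$ (the ceiling), and two words $A,B$, subject to the following.

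- Along each edge, $h$ changes by $0$, $1$ or $-1$. Such a step is called flat, up or down.
- We have $h=1$ on $S$ and $h=k$ on $T$. Every step leaving $S$ is up, every step leaving $T$ is down, and no edge joins $S$ to $T$.

A **word** is a walk $x_1\dots x_k$ from $S$ to $T$ whose steps are all up. A **move** turns a word into another word by replacing one letter with a flat neighbor. The **length** $\ell(M)$ is the least number of moves from $A$ to $B$. A **solution** is a sequence of moves from $A$ to $B$ in which every word has $k$ distinct letters.

Only the first letter of a word lies in $S$, and only the last lies in $T$. A move is realized in a path complex by inserting the new letter just after the old one and then deleting the old one. The next lemma is a converse.

**Lemma 5.** Let $w$ be a word of a maze, possibly with pendant vertices attached to the maze. Deleting a term of $w$ never gives a walk meeting both $S$ and $T$. If one insertion followed by one deletion, both giving walks, turns $w$ into a walk $w'$ meeting both $S$ and $T$, then $w'=w$ or $w'$ is a word one move from $w$.

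**Definition 6** (Chain). The **chain** of $k$-mazes $M_1,\dots,M_r$ is their disjoint union together with **gates** $g^0,\dots,g^r$. A gate is a path $g_1\dots g_k$ with $h(g_j)=j$, $g_1\in S$ and $g_k\in T$. We attach $g^{i-1}$ to the word $A$ of $M_i$ and $g^i$ to its word $B$. Attaching $g$ to a word $x$ means adding the edges $g_jx_j$ for $j\le k$ and $g_jx_{j+1}$ for $j<k$.

A chain is a maze with end words $g^0$ and $g^r$. We write $Q$ for the trivial maze consisting of a single word $A=B$ with distinct letters.

**Lemma 7.** If every $M_i$ has a solution, so does the chain. Moreover, let $i<j$. Consider a sequence of moves from a word whose last letter lies in one of $g^0,M_1,\dots,M_i,g^i$ to a word whose last letter lies in one of $g^{j-1},M_j,\dots,M_r,g^r$. It has at least $\ell(M_{i+1})+\dots+\ell(M_{j-1})$ moves.

Call a maze **thin** if it has a solution, every vertex has at most $K_0$ flat neighbors, and every vertex is joined to a letter of $A$ by flat edges. Here $K_0$ is an absolute constant fixed by the next proposition.

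**Proposition 8.** Let $k\ge3$ and $m\ge2$.

- (a) There is a thin $k$-maze with $O(km)$ vertices, degree $O(m)$ and length at least $m^k$.
- (b) If $k\le m$, there is a thin $k$-maze with $O(m)$ vertices and length at least $(m/3)^k$.

We now pass to pairs of graphs by a parity twist in the style of Cai, Fürer and Immerman (1992). Call a graph $X$ **tame** if it has a vertex labeling $\lambda$ with $O(1)$ labels and a spanning subgraph $F$ such that:

- $F$ has degree $O(1)$ and $O(1)$ components;
- whether an edge of $X$ belongs to $F$ depends only on the labels of its ends.

By refining $\lambda$, we may assume that distinct vertices within distance two in $F$ have different labels, and that each component of $F$ has a root with a unique label. We take the labels to be bounded integers that are at least $3$.

A chain of thin mazes is tame. Take for $F$ the flat edges and the edges of the gates, and label each vertex by its height and by whether it lies on a gate.

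**Definition 9** (Twisted pair). Let $X$ be connected and tame, and let $W$ be a subgraph of $X$. Form $X^+$ by attaching $\lambda(x)$ pendant **tags** to each vertex $x$. Form $G$ from $X^+$ as follows.

- Replace each vertex $w$ of $W$ by two vertices $(w,0),(w,1)$, its sheets.
- Replace each edge $ww'$ of $W$ by the edges $(w,i)(w',i)$ for $i=0,1$.
- Replace every other edge by all edges between the vertices over its ends.

For $e=ww'\in E(W)$, the graph $H_e$ is the same except that $e$ is replaced by the edges $(w,i)(w',1-i)$.

These graphs are connected, and their order and degree exceed those of $X$ by a constant factor. Say that $U\subseteq V(W)$ **links** $e$ and $e'$ if these are exactly the edges of $W$ with one end in $U$. Exchanging the sheets over $U$ is then an isomorphism $H_e\to H_{e'}$, which we call a flip.

A **sweep** for $e$ is a sequence of elementary paths of $X$ of dimension at most $p$, each carrying two markers on vertices of $W$. Each step inserts a vertex, deletes an unmarked vertex, or moves one marker along an edge of the current path that belongs to $W$. The markers coincide at the start and at the end, and in total they cross $e$ an odd number of times.

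**Lemma 10.** If there is a sweep for $e$, then PWL($p$) distinguishes $G$ and $H_e$.

For the opposite direction, define a **shadow** to be a walk in $X^+$, up to reversal, with at most $p+1$ terms and no repeated vertex outside $W$. Every elementary path of $G$ or $H_e$ of dimension at most $p$ projects to a shadow, and we call it a lift of that shadow. Two shadows are incident if one arises from the other by deleting a term.

Fix edges $e_1,\dots,e_d$ of $W$ and vertex sets $Z_1,\dots,Z_d$, with $Z_i$ containing the ends of $e_i$. Fix also a family of **blocking** shadows that is closed under insertions. A shadow $s$ is **$t$-safe for $i$** if it misses $Z_i$ and, in case $s$ is blocking, so does every blocking shadow reachable from $s$ by at most $t$ incidences through blocking shadows.

**Lemma 11.** Let $\ell\ge1$, and assume the following.

- (H1) For $i\ne j$, some set links $e_i$ and $e_j$. It can be chosen disjoint from any given nonblocking shadow that misses $Z_i\cup Z_j$.
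- (H2) Every shadow is $(\ell-1)$-safe for some $i$.

Then $G$ and $H_{e_1}$ have the same $c^t$-histogram for all $t<\ell/2$.

### 3.2 Theoretical Results

We apply these lemmas to two choices of $X$. The first preserves degrees and loses nothing in the exponent, but it costs about $p^2$ vertices.

**Proposition 12.** Let $p\ge3$. Take thin $p$-mazes of degree at most $\Delta$, with $N$ vertices in total and total length $\ell\ge1$. There are connected graphs with $O(N+p^2)$ vertices and degree $O(\Delta)$ that PWL($p$) distinguishes at depth at least $\ell/2$.

The second has linear size.

**Proposition 13.** Let $p\ge7$, and take a thin $(p-4)$-maze with $N$ vertices and length $\ell\ge1$. There are connected graphs with $O(N+p)$ vertices that PWL($p$) distinguishes at depth at least $\ell/2$. Both CWL($6p$-IC) and PWL($6p$) distinguish them at round $0$.

Our main results follow.

**Theorem 14.** There is an absolute constant $\varepsilon>0$ such that, whenever $3\le p\le\varepsilon n$,
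$$(\varepsilon n)^p\le D(n,p)\le 9n^p.$$
In particular, $D(n,p)=\Theta_p(n^p)$ for fixed $p\ge3$, and $\max_pD(n,p)=2^{\Theta(n\log n)}$.

**Theorem 15.** There are absolute constants $\varepsilon,K>0$ such that, whenever $p\ge3$, $b\ge K$ and $n\ge Kp(b+p)$,
$$n(\varepsilon b)^{p-1}\le D(n,p,b)\le 9nb^{p-1}.$$

**Theorem 16.** For all $m\ge p\ge7$ there are two connected graphs with $O(m)$ vertices that PWL($p$) distinguishes, but only after at least $\frac12(m/3)^{p-4}$ rounds. CWL($6p$-IC) and PWL($6p$) distinguish them at round $0$.

The factorial depth comes from the order of the vertices along a path. The standard tests cannot reproduce it, even though $k$-WL also colors ordered tuples.

**Proposition 17.** On two graphs with at most $n$ vertices, SWL, CWL($k$-IC) and the folklore $k$-WL test stabilize within $2^{O(n)}$ rounds, uniformly in $k\ge2$.

## 4 Consequences for Message-passing Neural Networks

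A PCN layer updates each path from its boundaries and its upper-adjacent paths, using functions that may depend on the dimension. The readout pools the paths of each dimension. We allow the initial features to be constant or, as in the experiments of Truong and Chin (2023), to be computed recursively from constant vertex features by summing or averaging over boundaries.

**Corollary 18.** Let $3\le p\le\varepsilon n$. Suppose that a PCN of dimension $p$ separates every pair of graphs with at most $n$ vertices that PWL($p$) distinguishes. Then it has at least $(\varepsilon n)^p-p$ layers, whatever its width, weights and precision. Under the hypotheses of Theorem 15, the corresponding bound for graphs of degree at most $b$ is $n(\varepsilon b)^{p-1}-p$.

## 5 Discussion and Related Works

**Higher-order Refinement** Fürer (2001) proved a linear lower bound on the number of rounds of $k$-WL. Berkholz and Nordström (2016) obtained superlinear bounds for relational structures, and Grohe et al. (2023) proved $\Omega_k(n^{k/2})$ for graphs. Curticapean et al. (2026) proved $\Omega_k(n^{k-1})$ for fixed $k\ge3$, and report a matching upper bound of Döring and Neuen. Their construction also runs a counter, encoded in a succinct parity system. Our graphs carry a single parity, and the delay comes from keeping the path connected and simple. Lemma 11 adapts the usual pursuit argument for twisted graphs (Fürer 2001; Dawar and Richerby 2007).

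**Path Reconfiguration** Kamiński, Medvedev and Milanič (2011) showed that rerouting a shortest path one vertex at a time can take exponentially many steps. Bonsma (2013) and Wrochna (2018) proved PSPACE-hardness, the latter by encoding machines as words with constraints on consecutive letters. Proposition 8(a) is in this tradition. That a deterministic computation has no undirected shortcuts goes back to Lewis and Papadimitriou (1982). In those rerouting problems each vertex has a fixed position on the path, which allows only $2^{O(n)}$ paths. Proposition 8(b) passes that limit by sharing vertices between positions.

**Limitations** These are worst-case bounds, and they do not predict the depth needed on benchmarks. Our constants are not optimized. The lower bounds do not cover $p=2$ or $p>\varepsilon n$. The constructions use the deletion of inner vertices, so they say nothing about triangle-free graphs.

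**Future Works** It would be interesting to know whether the depth can be exponential in $p$ on planar or triangle-free graphs. It is also open whether the factor $6$ in Theorem 16 can be replaced by $1+o(1)$.

## 6 Conclusion

In the parameter ranges above, the number of layers that path complex networks need to match PWL is essentially the largest possible number of $(p-1)$-paths. The counting bound can be improved by at most a factor $2^{O(p)}$, and for dimension proportional to the number of vertices the required depth can be factorial.

## A Proofs

### A.1 Proof for Lemma 3

(a) Every argument of either update rule is determined by the dimensions and colors seen within two incidences of $\sigma$. The claim follows by induction on $t$.

(b) By induction on $j$, the color $c^{j+1}$ tells whether a path has dimension $j$. Hence $c^p$ determines the dimension.

Each $\delta\in\mathcal C(\sigma)$ occurs in $|\mathcal B(\delta)|-1\ge1$ of the pairs used to update $\sigma$, and $c^{t+1}_\delta$ determines this number. Hence $c^{t+2}_\sigma$ determines the multisets of $c^{t+1}$-colors on both $\mathcal B(\sigma)$ and $\mathcal C(\sigma)$. In particular, the stable coloring is equitable.

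(c) Work in the disjoint union of the two graphs. It has $N\le2n(1+b+\dots+b^{p-1})\le4nb^{p-1}$ paths of dimension below $p$. Their partition changes at most $N-1$ times. So it is the same at rounds $t,t+1,t+2$ for some $t$ with $p\le t\le p+2N-2$.

Extend this partition to a partition $\Pi$ of all paths, by classifying each $p$-path by the multiset of classes of its boundaries. Then $c^{t+1}$ refines $\Pi$. Lower-dimensional paths in the same class have the same $c^{t+2}$-color, so the observation in (b) shows that $\Pi$ is equitable.

An equitable partition refines every $\chi^s$, and hence every $c^s$. Thus $c^{t+1}$ is stable, and the depth is at most $p+2N\le9nb^{p-1}$. ∎

### A.2 Proof for Lemma 5

Write $w=x_1\dots x_k$. Deleting $x_1$ loses $S$, and deleting $x_k$ loses $T$. An inner letter cannot be deleted, because $x_{j-1}$ and $x_{j+1}$ differ in height by $2$ and so are not adjacent.

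Now insert $v$ and delete a term. If $v$ is deleted, then $w'=w$. Suppose that $x_j$ is deleted.

If $1<j<k$, then $v$ was inserted next to $x_j$ and is adjacent to $x_{j-1},x_j,x_{j+1}$. So $v$ is not pendant and $h(v)=h(x_j)$. This is a move.

If $j=1$, then $v\in S$. It was not inserted after $x_k\in T$. Nor was it inserted between $x_i$ and $x_{i+1}$ with $i\ge2$, since all neighbors of $v$ outside $S$ have the same height. Hence $v$ was inserted next to $x_1$ and is adjacent to $x_1$ and $x_2$. This is again a move. The case $j=k$ is symmetric. ∎

### A.3 Proof for Lemma 7

To pass from $g^{i-1}$ to $g^i$, first replace the letters of $g^{i-1}$ by those of $A$, from last to first. Then follow a solution of $M_i$. Finally, replace the letters of $B$ by those of $g^i$, from first to last.

For the lower bound, note that the only downward neighbor of a gate vertex $g_a$ is $g_{a-1}$, and $g_1$ has none. So a word ending in $g^s_k$ equals $g^s$. Likewise, a word ending in $M_s$ lies in $g^{s-1}\cup M_s\cup g^s$.

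The last letter moves along edges inside $T$, where each $g^s_k$ separates the earlier mazes from the later ones. Hence, for every $s$ with $i<s<j$, the sequence has a stretch from the word $g^{s-1}$ to the word $g^s$ whose intermediate words end in $M_s$. These stretches share no moves.

Map $g^{s-1}$ onto the word $A$ of $M_s$ and $g^s$ onto its word $B$, letter by letter, and fix $M_s$. This sends words to words, and each move to a move or to no change. So the stretch has at least $\ell(M_s)$ moves. ∎

### A.4 Proof for Proposition 8

**Programs.** Consider a deterministic machine with $k$ cells in a row. Cell $i$ holds a symbol and a value $x_i\in\mathbb Z_m$. In one step the head reads its state, the current symbol, and whether the current value is zero. It then changes the state and the symbol, adds $-1$, $0$ or $1$ to the value, and moves by at most one cell.

The states and symbols form fixed finite sets, independent of $k$ and $m$. By marking symbols, the machine can recognize the ends of the row and maintain two pointers.

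Cell $k$ is a scratch cell, initially $0$. The machine tests whether $x_i=x_j$, for distinct $i,j<k$, as follows. It decrements both values and increments $x_k$ until $x_i=0$, and notes whether $x_j=0$. It then reverses these operations until $x_k=0$.

For (b), start with distinct $x_1,\dots,x_{k-1}$, run Visit(1), and halt. Visit($k$) increments $x_k$ until it returns to $0$. For $i<k$, Visit($i$) does the following.

1. Bring $x_i$ to $0$.
2. If $x_i$ differs from all of $x_1,\dots,x_{i-1}$, call Visit($i+1$).
3. Increment $x_i$, and return to step 2 unless $x_i=0$.
4. Increment $x_i$ until it differs from all of $x_{i+1},\dots,x_{k-1}$.

No stack is needed, since a call or a return just moves the pointer $i$. While the pointer is at $i$, each of the lists $x_1,\dots,x_{i-1}$ and $x_{i+1},\dots,x_{k-1}$ has distinct entries, apart from at most one cell under test. So **no value is ever held by more than five cells**.

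Visit($k$) is called once for each injective sequence of $k-1$ values. The geometric mean of $m,m-1,\dots,m-k+2$ is at least $(m!)^{1/m}\ge m/3$. Hence the run has at least
$$m\cdot m(m-1)\cdots(m-k+2)\ge(m/3)^k$$
steps.

For (a), omit step 4 and make the call in step 2 unconditional. This run has at least $m^k$ steps.

**Encoding.** In (a), the address of cell $j$ is $j$. In (b), cells $1$ and $k$ have addresses of their own, and every other cell $j$ has address $j\bmod4$.

A letter consists of an address, a symbol, a value and a role. A letter with the address of cell $j$ has height $j\bmod4$. The roles are $\mathsf L$, $\mathsf R$ and, for each state $q$, the active roles $\mathsf H_q,\mathsf O_q^\pm,\mathsf I_q^\pm$. We omit the letters of cell $1$ with role $\mathsf R$ and those of cell $k$ with role $\mathsf L$. The remaining letters of these two cells form $S$ and $T$.

Join a letter with the address of cell $j$ to a letter with the address of cell $j+1$ whenever their roles, in this order, are one of
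$$\mathsf{LL},\quad \mathsf{RR},\quad \mathsf{LY},\quad \mathsf{YR},\quad \mathsf O_q^+\mathsf I_q^+,\quad \mathsf I_q^-\mathsf O_q^-,$$
where $\mathsf Y$ is any active role. The roles of a word therefore have the form $\mathsf L\cdots\mathsf L\,\omega\,\mathsf R\cdots\mathsf R$. Here $\omega$ is one active role, or $\mathsf O_q^+\mathsf I_q^+$, or $\mathsf I_q^-\mathsf O_q^-$.

Flat edges preserve the address. We specify them with a forward direction, and omit loops.

- A letter with role $\mathsf H_q$ goes to the letter with the symbol and value prescribed by the program. Its new role is $\mathsf H_{q'}$, $\mathsf O_{q'}^+$ or $\mathsf O_{q'}^-$, according as the head stays, moves right or moves left, where $q'$ is the new state. Halting states have no such edge.
- The role changes $\mathsf R\to\mathsf I_q^+$, $\mathsf L\to\mathsf I_q^-$, $\mathsf O_q^+\to\mathsf L$, $\mathsf O_q^-\to\mathsf R$ and $\mathsf I_q^\pm\to\mathsf H_q$ are edges that preserve the symbol and the value.

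Given the possible forms of a word, the only forward moves are the program step at $\mathsf H_q$ and the steps in
$$\mathsf O_q^+\mathsf R\to\mathsf O_q^+\mathsf I_q^+\to\mathsf L\mathsf I_q^+\to\mathsf L\mathsf H_q,\qquad
\mathsf L\mathsf O_q^-\to\mathsf I_q^-\mathsf O_q^-\to\mathsf I_q^-\mathsf R\to\mathsf H_q\mathsf R,$$
where the last step of either list needs only the letter with role $\mathsf I_q^\pm$ to be the sole active one. In particular, each word has at most one forward move.

Let $A$ and $B$ encode the initial and halting configurations. Forward moves from $A$ follow the run, and $B$ has no forward move. Let $\nu(w)$ be the number of forward moves from $w$ to $B$, or $\infty$ if $B$ is never reached. A forward move $w\to w'$ gives $\nu(w)=\nu(w')+1$. Every move is forward in some direction, so the maze has length $\nu(A)$. This is at least the number of machine steps.

**Distinct letters.** In (a), the letters of a word have distinct addresses, so the run is a solution. There are $O(km)$ letters, each of degree $O(m)$.

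In (b), there are $O(m)$ letters. Replace each by five copies, and join all copies of adjacent letters. No word of the run contains a letter more than five times. We can therefore lift $A$ to distinct copies and, at each move, choose a copy not used at any other position. This gives a solution. Forgetting copies sends moves to moves, so the length does not decrease.

In both cases, delete all vertices that do not occur in the solution. Again the length does not decrease, and every remaining vertex is joined to a letter of $A$ by flat edges. A flat edge preserves the address and changes the value by at most one, so the flat degree is bounded by an absolute constant. ∎

### A.5 Proof for Lemma 10

Suppose that the stable coloring of $G\sqcup H_e$ has the same histogram on both graphs. It is equitable, so vertices of equal color have equal multisets of neighbor colors. Tags have degree at most two, and all other vertices have degree at least three. Hence the color of a vertex over $x\in V(X)$ determines $\lambda(x)$.

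We claim that it determines $x$. This is clear for a root. Otherwise, let $x'$ be a neighbor of $x$ in $F$ that is closer to the root, and assume the claim for $x'$. Suppose that a vertex over $y$ has the same color as a vertex over $x$. Then it has a neighbor over $x'$, and $\lambda(y)=\lambda(x)$. Thus $x'y$ is an edge of $F$. The neighbors of $x'$ in $F$ have distinct labels, so $y=x$.

By induction on dimension, the color of a path determines the set of colors of the vertices and $1$-paths obtainable from it by repeated deletion.

Let $\rho_0,\rho_1,\dots$ be the sweep, and lift each $\rho_j$ to a path $\sigma_j$ of $G$ using sheet $0$. By equitability, we can choose paths $\tau_j$ of $H_e$ with the colors of the $\sigma_j$, such that consecutive paths are incident or equal just as in the sweep. Each $\tau_j$ has exactly one vertex over each vertex of $\rho_j$. For every edge $ww'$ of $\rho_j$, the vertices of $\tau_j$ over $w$ and $w'$ are adjacent in $H_e$, because they form a $1$-path obtainable from $\tau_j$ by deletions.

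Consider the sum modulo $2$ of the sheets of the vertices of $\tau_j$ over the two markers. It is $0$ at the start and at the end. It changes exactly when a marker crosses $e$, which happens an odd number of times. This is a contradiction. ∎

### A.6 Proof for Lemma 11

Write $H_i=H_{e_i}$. A shadow that misses $Z_i$ has the same lifts in $G$ and $H_i$. We prove by induction on $t\le\ell-1$ that, if $s$ is $t$-safe for $i$, then each lift of $s$ has the same $\chi^t$-color in $G$ and $H_i$. This is clear for $t=0$.

Let $s$ be $(t+1)$-safe for $i$, and let $\sigma$ be a lift of $s$. Its $\chi^t$-colors agree by induction. For each shadow $s'$ incident with $s$, we find an index $j$ for which $s'$ is $t$-safe, together with a shadow-preserving isomorphism $H_i\to H_j$ that fixes $\sigma$.

- If $s$ and $s'$ are both blocking, take $j=i$ and the identity.
- If $s'$ is nonblocking and arises by deletion, it misses $Z_i$. Again take $j=i$.
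- Otherwise, by closure under insertions, $s$ is nonblocking and $s'$ arises by insertion. Choose $j$ by (H2). Then $s$ misses $Z_i\cup Z_j$. If $j\ne i$, (H1) supplies a flip that fixes $\sigma$.

The isomorphism maps the lifts of $s'$ incident with $\sigma$ in $H_i$ bijectively to those in $H_j$, preserving colors. By induction, the latter have the same $\chi^t$-colors as they do in $G$. Summing over $s'$ shows that $\sigma$ has the same $\chi^{t+1}$-color in $G$ and $H_i$.

By (H2), the lifts of any shadow have the same multiset of $\chi^{\ell-1}$-colors in $G$ as in some $H_i$. By a flip, they have the same multiset in $H_1$. Sum over all shadows and apply Lemma 3(a). ∎

### A.7 Proof for Proposition 12

Put $k=p$. Let $X$ be the chain of $p$ copies of $Q$, then the given mazes, then $p$ more copies of $Q$. It is connected and tame, and it has $O(N+p^2)$ vertices and degree $O(\Delta)$.

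Let $\alpha$ and $\beta$ be its first and last gates. Let $W$ be the union of the paths $\alpha,\beta$ and the subgraphs induced by $S$ and by $T$. Put $e_1=\alpha_1\alpha_2$ and $e_2=\beta_1\beta_2$. The pair is $G,H_{e_1}$.

**Sweep.** Start with both markers on $\alpha_1$. Extend the path to $\alpha$, and move one marker to $\alpha_k$. Follow a solution of the chain, realizing each move by an insertion and a deletion. When an end letter is replaced, move its marker to the new letter before the deletion. On reaching $\beta$, move the upper marker down to $\beta_1$.

The paths have at most $p+1$ vertices, and $e_1$ is crossed once. So Lemma 10 applies.

**Condition (H1).** Let $Z_1=V(\alpha)$ and $Z_2=V(\beta)$. Call a shadow blocking if it meets both $S$ and $T$. Both $S$ and $V(W)\setminus S$ link $e_1$ and $e_2$. A nonblocking shadow that misses $Z_1\cup Z_2$ misses one of these two sets.

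**Condition (H2).** The first $p$ trivial mazes and their gates form the left corridor. It has $2p+1$ columns and $k$ rows, and each edge changes the column and the row by at most one. Define the right corridor likewise. No shadow meets both $\alpha$ and $\beta$, which settles the nonblocking case.

Suppose that a blocking shadow is $(\ell-1)$-safe for neither index. Then a sequence of at most $2\ell-2$ incidences through blocking shadows leads from one meeting $\alpha$ to one meeting $\beta$.

The first two shadows of the sequence lie in the left corridor and its tags. They meet all $k$ rows, so they have $k$ or $k+1$ terms. One of them therefore has $k$ terms and is a word.

By Lemma 5, every second shadow from then on is a word, equal to the preceding word or one move from it. One of the last two shadows is such a word, and it lies in the right corridor. Lemma 7 requires at least $\ell$ moves, hence at least $2\ell$ incidences, a contradiction. Lemma 11 completes the proof. ∎

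### A.8 Proof for Proposition 13

**The graph.** Put $k=p-4$, and let $M$ be the given maze. Take the chain of $Q,M,Q$. Write $\alpha,\beta$ for its outer gates, and $\gamma,\gamma'$ for the adjacent copies of $Q$. Add two flat paths, called **ramps**,
$$a_0a_1\dots a_{2p}\quad(a_{2p}=\alpha_1),\qquad a'_0a'_1\dots a'_{2p}\quad(a'_{2p}=\beta_1),$$
and include them in the floor. The resulting maze $Y$ has no new words.

Take a cycle $C=v_0\dots v_{6p-1}$, with indices modulo $6p$. Add a vertex $z$ adjacent to all vertices of $C$ except $v_0,v_{2p},v_{4p}$. At each of these three vertices $v_i$, add a **gadget** consisting of a copy of $Y$ and a new vertex $y$, with the following edges:

- $z$ is joined to the whole floor;
- $y$ is joined to $v_i$, both ramps, $\alpha$, $\beta$ and the whole ceiling;
- $a_0$ is joined to $v_{i-1}$ and $v_i$, and $a'_0$ is joined to $v_i$ and $v_{i+1}$.

Call this graph $X$. It is connected and has $O(N+p)$ vertices. It is tame: use the labels and subgraph $F$ of a chain inside each copy of $Y$, add the edges of $C$, and give new labels to $C$, to $z$ and to the vertices $y$. Then $F$ has eight components.

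Put $W=C$ and
$$e_1=v_pv_{p+1},\qquad e_2=v_{3p}v_{3p+1},\qquad e_3=v_{5p}v_{5p+1}.$$
The pair is $G,H_{e_1}$.

**Sweep.** One marker stays on $v_2$, and the other travels once around $C$. Start from $v_2$, append $v_3$, move the marker, and insert $z$. This gives $v_2zv_3$.

Along the neighbors of $z$ on $C$, advance by appending the next vertex, moving the marker, and deleting the previous vertex. At a gadget, omitting the prefix $v_2z$, use
$$v_{i-1}\ \to\ v_{i-1}v_i\ \to\ v_{i-1}a_0v_i\ \to\ a_0v_i\ \to\ a_0yv_i,$$
moving the marker to $v_i$ on the second path.

Replace $a_0$ successively by $a_1,\dots,a_{2p}=\alpha_1$, and insert $\alpha_2,\dots,\alpha_k$ before $y$. Follow a solution from $\alpha$ to $\beta$. Delete $\beta_k,\dots,\beta_2$, and descend the second ramp. Finish with
$$a'_0yv_i\ \to\ a'_0v_i\ \to\ a'_0v_{i+1}v_i\ \to\ a'_0v_{i+1}\ \to\ v_{i+1},$$
moving the marker to $v_{i+1}$ on the third path.

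Eventually the path is $v_2zv_1$. Delete $z$ and move the marker to $v_2$. Every path has at most $k+5=p+1$ vertices, and each edge of $C$ is crossed once. So Lemma 10 applies.

**Condition (H1).** Let $Z_i$ consist of the ends of $e_i$. A shadow containing $z$ splits into two walks starting at $z$, its **arms**. Call a shadow blocking if it contains $z$ and both arms meet $C$.

Away from $z$ and its tags, define a map $\phi$ to $C$. It fixes $C$, collapses each gadget to its vertex $v_i$, and sends each tag to the image of its neighbor. It maps adjacent vertices to equal or adjacent vertices.

In a nonblocking shadow, all vertices of $C$ lie on a single subwalk avoiding $z$. Suppose that there are such vertices and that the shadow misses $Z_i\cup Z_j$. Then the image of this subwalk under $\phi$ is connected and misses $Z_i\cup Z_j$. So it lies in one component of $C-e_i-e_j$, and the other component is the required linking set. If the shadow misses $C$, either component works.

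**Condition (H2).** The sets $Z_i$ are at distance $2p-1$ from one another on $C$. Using $\phi$, a nonblocking shadow meets at most one of them.

Suppose that a blocking shadow is $(\ell-1)$-safe for none of the three indices. Along a sequence of blocking shadows, $z$ is never deleted and each step changes one arm. There are two arms and three indices, so the same arm can reach two different sets $Z_i,Z_j$, each within $\ell-1$ steps.

We obtain a sequence of arms $zx_1\dots x_r$ with at most $2\ell-2$ insertions and deletions. Every arm in it meets $C$ and has $r\le p-1$. The first meets $Z_i$ and the last meets $Z_j$. We show that this is impossible.

*Step 1: the arm is trapped in one gadget.* Call $x_1$ the foot. Whenever the foot changes, it moves to an adjacent vertex. It is never a tag of $z$, since the arm meets $C$ and cannot repeat $z$.

Thus the foot walks in the subgraph of $X$ induced by the neighbors of $z$. This subgraph consists of three arcs of $C$ and three floors, arranged cyclically. Initially $\phi(x_1)$ is within distance $p-2$ of $Z_i$, so the foot is on the arc containing $e_i$. Finally it is on the arc containing $e_j$.

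The foot therefore crosses some floor. Reversing time if necessary, restrict to a stretch in which it goes from $a_p$ to $a'_p$ within that floor, without visiting any $a_t$ or $a'_t$ with $t<p$.

During this stretch, every walk from the foot to $C$ that avoids $y$ and $z$ has more than $p$ edges. So every arm has the form
$$z\,\theta\,y\cdots,$$
where $\theta$ is a nonempty walk in $Y$ and at least one term follows $y$. No tag occurs in $\theta$, since its neighbor would be repeated. The walk $\theta$ has at most $p-3=k+1$ terms.

The vertex $y$ occurs exactly once in every one of these arms, so it is never deleted. Each step therefore leaves $\theta$ unchanged or inserts or deletes one of its terms.

*Step 2: an invariant.* Let the rise of $\theta$ be its number of up steps minus its number of down steps. Assign a level to each neighbor of $y$ in $Y$: level $1$ on the ramps, level $t$ at $\alpha_t$ and $\beta_t$, and level $k$ on the ceiling.

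The edges among these neighbors are those of the ramps, of $\alpha$ and $\beta$, those inside the ceiling, and $\alpha_{k-1}\gamma_k$ and $\beta_{k-1}\gamma'_k$. Along each of them, the change in level equals the rise. We claim that throughout the stretch
$$\operatorname{rise}(\theta)=\operatorname{level}(\text{last term of }\theta)-1.$$

Initially $\theta$ starts at $a_p$ and lies in the first ramp, so this holds. A change at the first term adds or removes an edge inside the floor, which is flat. A change at the last term alters both sides equally. An inner change is made across a triangle. The rise around a triangle is divisible by $4$ and has absolute value at most $3$, so it is zero. This proves the claim.

Consequently, whenever $\theta$ ends in the ceiling, it has $k$ or $k+1$ terms. If it has $k$ terms, it is a word.

*Step 3: the maze must be traversed.* The last term of $\theta$ walks among the neighbors of $y$, from the first ramp to the second. By the list of edges in Step 2, there is a substretch in which it stays in the ceiling, starts at $\alpha_k$ or $\gamma_k$, and ends at $\beta_k$ or $\gamma'_k$.

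Discard the steps that leave $\theta$ unchanged. The number of terms now alternates between $k$ and $k+1$. The first word of the substretch ends in $\alpha$, $\gamma$ or the gate before $M$. The last word ends in the gate after $M$, in $\gamma'$ or in $\beta$.

By Lemma 5, consecutive words are equal or one move apart. By Lemma 7, there are at least $\ell$ moves, hence at least $2\ell$ steps. This contradiction proves (H2), and Lemma 11 gives the depth bound.

**Counting paths and rings.** For every edge $e'$ of $C$, a flip gives $H_{e_1}\cong H_{e'}$. Hence a walk of $X^+$ that omits some edge of $C$ has equally many simple lifts in $G$ and $H_{e_1}$.

A walk with at most $6p$ edges that uses every edge of $C$ goes once around $C$. Its lifts are closed in $G$ and simple in $H_{e_1}$. Thus the two path complexes of dimension $6p$ have different sizes.

Similarly, the two graphs induce isomorphic subgraphs over any set of vertices of $X^+$ that does not contain $V(C)$, by an isomorphism that preserves projections. A set of at most $6p$ vertices whose projection contains $V(C)$ has exactly one vertex over each vertex of $C$, and no others. Since $C$ is induced, exactly two such sets induce rings in $G$, and none does in $H_{e_1}$. The graphs have equally many vertices and edges, so their complexes with rings of size at most $6p$ have different sizes. ∎

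### A.9 Proof for Theorem 14

The upper bound is Lemma 3(c) with $b=n$.

For the lower bound, use the mazes of Proposition 8(b). Choose an absolute constant $K_1$ such that, for $p\le m$, Proposition 12 gives graphs with at most $K_1(m+p^2)$ vertices and Proposition 13 gives graphs with at most $K_1(m+p)$ vertices.

Put $m=\lfloor n/(2K_1)\rfloor$. If $\varepsilon$ is small enough, the assumption $3\le p\le\varepsilon n$ ensures that $m\ge\max\{p,49,n/(4K_1)\}$.

If $p^2\le m$, Proposition 12 gives depth at least $\frac12(m/3)^p$. Otherwise $p>7$ and $m^4<p^8\le256^p$. Proposition 13 then gives depth at least
$$\tfrac12(m/3)^{p-4}\ge\tfrac12(m/768)^p.$$
In both cases the depth is at least $(\varepsilon n)^p$ for sufficiently small $\varepsilon$.

For the last assertion, take $p=\lfloor\varepsilon n\rfloor$, and note that the path complex does not change once $p\ge n-1$. ∎

### A.10 Proof for Theorem 15

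The upper bound is Lemma 3(c).

Apply Proposition 12 to $r$ copies of the maze in Proposition 8(a), with $k=p$. For an absolute constant $K_1\ge1$, the resulting graphs have degree at most $K_1m$ and at most $K_1(rpm+p^2)$ vertices. Put
$$K=2K_1,\qquad m=\lfloor b/K_1\rfloor,\qquad r=\lfloor n/(2K_1pm)\rfloor.$$
The hypotheses give $m\ge2$ and $r\ge1$, and the graphs have at most $n$ vertices and degree at most $b$. Their depth is at least
$$\frac{rm^p}{2}\ge\frac{nm^{p-1}}{8K_1p}\ge n\left(\frac{b}{32K_1^2}\right)^{p-1},$$
where we used $m\ge b/(2K_1)$ and $p\le2^{p-1}$. ∎

### A.11 Proof for Theorem 16

Apply Proposition 13 to the maze of Proposition 8(b) with $k=p-4$. ∎

### A.12 Proof for Proposition 17

Cliques and rings are determined by their vertex sets. So SWL and CWL($k$-IC) refine a partition of at most $2^{n+1}$ objects.

For folklore $k$-WL we use a standard closure property (see Grohe, Lichter and Neuen 2023). If tuples $\bar u,\bar v$ have the same color in some round, then so do $\bar u\circ f$ and $\bar v\circ f$ in that round, for every map $f:\{1,\dots,k\}\to\{1,\dots,k\}$.

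Equally colored tuples define a bijection between their sets of entries. By the closure property, these bijections form a groupoid on at most $2^{n+1}$ vertex sets, and this groupoid determines the partition of the tuples.

Every strict refinement either splits a component of the groupoid or replaces the automorphism group of some vertex set by a proper subgroup. Each such group has order at most $n!$. Hence there are at most $2^{n+1}(1+\log_2n!)$ strict refinements. ∎

### A.13 Proof for Corollary 18

The color $c^p$ determines the dimension of a path by Lemma 3(b). It also determines the initial feature, which is computed by at most $p$ aggregations over boundaries. By induction, $c^{p+L}$ determines the feature after $L$ layers.

The network therefore gives equal outputs on two graphs whose $c^{p+L}$-histograms agree. Apply Theorems 14 and 15. ∎
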